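\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\h}{\mathrm{h}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\C}{\mathrm{C}}
\newcommand{\CG}{\mathrm{C}_{\mathrm{G}}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\KL}{\mathrm{D}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\mm}[1]{\mathsf{#1}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sH}{\mathcal{H}}

\title{A Universal Input for Fading Vector Gaussian Channels with Peak-Limited Antenna Subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
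\maketitle

\begin{abstract}
Vector Gaussian channels are studied when the receiver knows the channel matrix and each of several disjoint antenna subsets has a peak power limit. Consider any Gaussian input, with arbitrary correlations, whose average power on each subset is at most $2/(\pi e)$ times the peak limit. We construct a single peak-limited input whose mutual information is at least that of the Gaussian input for every channel matrix and every noise level simultaneously. For complex channels the fraction is $1/e$. Both constants are optimal. Hence the ergodic, outage, and compound capacities of complex channels are within $4.35$~dB of their average-power counterparts, for every fading law, number of antennas, partition into subsets, and signal-to-noise ratio. For ergodic fading that is isotropic on the subsets, the exact worst-case loss is found as a function of the subset sizes. The input is explicit: correlated Brownian motions with a predistorted covariance are steered into the constraint region. Restricted to one receiving antenna, the result already implies Grothendieck's inequality.
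\end{abstract}

\section{Introduction}
A power amplifier limits the instantaneous power of its signal, whereas most of the theory of multiple-input multiple-output (MIMO) fading channels assumes Gaussian inputs and limits only their average power~\cite{Telatar,BPS,Vu}. It is therefore important to know how much of that theory survives a peak limit. For the real scalar channel, Shannon~\cite{Shannon} shows that a peak limit is worth at least an average limit that is smaller by the factor $2/(\pi e)$. Smith~\cite{Smith} proves that the optimal scalar input is discrete, and extensions to the quadrature and vector channels are given in~\cite{Shamai,Rassouli}. For the identity channel matrix, upper bounds that are tight at high signal-to-noise ratio (SNR) are derived in~\cite{McKellips,Thangaraj}.

In~\cite{Dytso}, the authors bound the capacity for a general channel matrix. For invertible matrices, their gap depends on the matrix through a packing efficiency and can be arbitrarily large. The sphere packing bound of~\cite{FavanoSP} meets the entropy power inequality (EPI) lower bound at high SNR. In~\cite{Favano}, which is the starting point of this work, Favano, Ferrari, Magarini, and Barletta let each amplifier feed a subset of the antennas, so that the constraint region is a Cartesian product. They give one upper bound that is tight at high SNR, and a second one, meant for low SNR, that relaxes the peak limits to an average power limit.

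In these works the fading matrix is fixed and known to the transmitter. When the transmitter knows only its statistics, one input must serve many matrices at once. If independent signals on the antennas are adequate, the Zamir--Feder inequality~\cite{ZamirFeder,RioulZamir} provides such an input. On correlated or line-of-sight channels, however, independent signals forgo the array gain and can lose a power factor equal to the number of antennas. What is missing is a peak-limited substitute for a \emph{correlated} Gaussian input.

The closest tools are the reverse and forward-reverse Brascamp--Lieb inequalities~\cite{Barthe,CourtadeLiu} and their comparison form, due to Aras and Courtade~\cite[Thm.~1]{ArasCourtade}. Given block marginals and a finite weighted family of linear maps, that theorem yields a coupling whose weighted sum of output entropies is at least that of any coupling of suitable Gaussian blocks with the same entropies. The coupling and the Gaussian blocks may both depend on the family. For real scalar blocks only the coupling can vary, and a minimax argument would remove this dependence. That route is not constructive, and the mixtures it produces need not preserve independence between transmitters.

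\subsection*{Contributions}
Our main result, Theorem~\ref{thm:universal}, assigns to every covariance matrix $\mm Q$ one input $\vv X$ such that
\begin{align*}
\I(\vv X;\mm H\vv X+\sigma\vv Z)\ge\tfrac12\log\det\big(\mm I+\sigma^{-2}\mm H\mm Q\mm H^T\big)
\end{align*}
for all matrices $\mm H$ and all $\sigma>0$. On each subset, the peak power of $\vv X$ is at most $\pi e/2$ times the average power under $\mm Q$. The factor is $e$ for circularly symmetric complex covariances, and it tends to one when the power of the subset is spread over many eigenvalues. The construction treats pairs of subsets separately, so it preserves independence and stationarity.

It follows that, for norm constraints on the subsets, the average-power relaxation taken subset by subset is accurate to a fixed SNR shift at every SNR and under every fading law (Theorem~\ref{thm:capacity}). The shift cannot be reduced for any partition (Lemma~\ref{lem:sharp}). For general convex constraints on the amplitudes of complex antennas, we determine the loss of such a universal input to within a factor $e^2/2$ (Theorem~\ref{thm:regions}).

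We steer Brownian motions with F\"ollmer's drift~\cite{Follmer}. The use of drifts on correlated Brownian motions to prove inequalities of this type comes from Lehec~\cite{Lehec} and from Courtade and Liu~\cite{CourtadeLiu}. In those proofs the Brownian covariance is matched to the given linear maps. The new step here is to choose it by a fixed-point equation in which the channel does not appear. This step is analogous to Krivine's predistortion of inner products~\cite{Krivine}.

\subsection*{Paper Organization}
Sec.~\ref{S:model} sets up the channel and the capacities. Sec.~\ref{S:main} constructs the input and derives the capacity bounds. Sec.~\ref{S:PA} treats per-antenna constraints and their generalizations, and gives numerical values. Sec.~\ref{S:concl} summarizes the results.

\subsection*{Notation}
Vectors are bold and matrices are sans serif. Logarithms are natural, $\h$ is differential entropy, and $\KL$ is relative entropy. The standard Gaussian law on $\RR^m$ is $\gamma_m$. We write $\|\cdot\|$ for the Euclidean and operator norms. For $\mm M\succeq0$, the eigenvalues are $\lambda_1(\mm M)\ge\lambda_2(\mm M)\ge\dots$, continued by zeros. A Brownian motion $\vv W$ has covariance $\mm S$ if $\E[\vv W(s)\vv W(t)^T]=\min(s,t)\,\mm S$. We define
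\begin{align}
r_m^2\triangleq 2e\,\Gamma(m/2+1)^{2/m},\qquad \kappa_m\triangleq m/r_m^2 .
\end{align}
The $m$-dimensional ball of radius $r_m$ has volume $(2\pi e)^{m/2}$, so its uniform law has the entropy of $\gamma_m$. We have $\kappa_1=2/(\pi e)$ and $\kappa_2=1/e$. By Stirling's formula, $1/\kappa_m=(\pi m)^{1/m}(1+O(m^{-2}))$.

\section{Channel Model}\label{S:model}
The channel is
\begin{align}\label{eq:model}
\vv Y=\mm H\vv X+\sigma\vv Z,
\end{align}
where $\vv X\in\RR^N$, the real matrix $\mm H$ has $N$ columns and any number of rows and any rank, $\sigma>0$, and $\vv Z$ is a standard Gaussian vector independent of everything else. The receiver knows $\mm H$. The input is split into $K$ subsets $\vv X_i\in\RR^{N_i}$, with $\sum_iN_i=N$, and must lie in
\begin{align}\label{eq:region}
\sX\triangleq\{\vv x:\ \|\vv x_i\|\le R_i,\ i=1,\dots,K\},
\end{align}
where $R_i>0$. The corresponding blocks of an $N\times N$ matrix $\mm Q$ are denoted by $\mm Q_{ij}$.

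A \emph{complex} channel is written in the form~\eqref{eq:model} by stacking real and imaginary parts. Each antenna then occupies two coordinates of the same subset. Moreover $\mm H\mm J=\mm J\mm H$, where the orthogonal matrix $\mm J$, of the appropriate size, represents multiplication by the imaginary unit.

For a deterministic $\mm H$ and for $\mm Q\succeq0$, let
\begin{align}
\I_{\vv X}(\mm H)&\triangleq\I(\vv X;\mm H\vv X+\sigma\vv Z),\\
\G_{\mm Q}(\mm H)&\triangleq\tfrac12\log\det\big(\mm I+\sigma^{-2}\mm H\mm Q\mm H^T\big).
\end{align}
Let $\sH$ be the set of possible channel matrices. The transmitter knows $\sH$ and, if $\mm H$ is random, its law. Consider any one of the following functionals of a function $f\ge0$ on $\sH$:
\begin{align}
\Phi_{\rm erg}(f)&\triangleq\E[f(\mm H)],\qquad
\Phi_{\rm cmp}(f)\triangleq\inf_{\mm H\in\sH}f(\mm H),\nonumber\\
\Phi_{\rm out}(f)&\triangleq\sup\{r:\ \Pr[f(\mm H)<r]\le\epsilon\},\label{eq:Phi}
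\end{align}
with $0<\epsilon<1$. Each is nondecreasing in $f$. We define
\begin{align}
\C&\triangleq\sup_{P_{\vv X}:\ \vv X\in\sX}\Phi(\I_{\vv X}),\\
\CG(t)&\triangleq\sup_{\mm Q\succeq0:\ \tr\mm Q_{ii}\le tR_i^2\ \forall i}\Phi(\G_{\mm Q}).
\end{align}
Thus $\C$ is the usual single-letter expression for the ergodic, compound, or $\epsilon$-outage capacity~\cite{Telatar,BPS}, and we work with these expressions throughout. The quantity $\CG(t)$ is its Gaussian counterpart under the average power limits $tR_i^2$. It is a concave maximization in the ergodic and compound cases. Changing $t$ is the same as scaling the SNR.

\section{Main Results}\label{S:main}
We first represent a bounded law as the endpoint of a steered Brownian motion. We then couple several such motions, and apply the coupling to the antenna subsets.

\subsection{Steering a Single Block}
We use two known facts.

\emph{Fact 1} (\cite[Prop.~1]{Lehec} and data processing). Let $\vv B$ be a standard Brownian motion in $\RR^m$ with respect to some filtration. If $\vv a$ is progressively measurable for that filtration and $\E\int_0^1\|\vv a\|^2dt<\infty$, then
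\begin{align}\label{eq:fact1}
\KL\Big(\vv B(1)+\int_0^1\vv a\,dt\ \Big\|\ \gamma_m\Big)\le\frac12\,\E\int_0^1\|\vv a\|^2dt.
\end{align}

\emph{Fact 2} (\cite{Follmer}, see also~\cite{Lehec}). Let $\nu$ be a law on $\RR^m$ such that $f=d\nu/d\gamma_m$ is bounded. For $t<1$, put
\begin{align}
\vv b(t,\vv x)\triangleq\nabla_{\vv x}\log\E\big[f(\vv x+\sqrt{1-t}\,\vv Z)\big].
\end{align}
Reweight the Wiener measure on paths $\vv w$ by $f(\vv w(1))$, so that $\vv w(1)\sim\nu$. Under the new measure, $\vv w(t)-\int_0^t\vv b(s,\vv w(s))\,ds$ is a standard Brownian motion and
\begin{align}
\E\int_0^1\|\vv b(t,\vv w(t))\|^2dt=2\,\KL(\nu\|\gamma_m).
\end{align}

We call a law on $\RR^m$ \emph{admissible} if it has a bounded density with bounded support, is invariant under all orthogonal maps, and has entropy $\frac m2\log(2\pi e)$. The uniform law on the ball of radius $r_m$ is admissible.

\begin{lemma}\label{lem:steer}
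Let $\nu$ be admissible and let $\vv W$ be a standard Brownian motion in $\RR^m$. The equation
\begin{align}\label{eq:sde}
d\vv w(t)=\vv b(t,\vv w(t))\,dt+d\vv W(t),\qquad\vv w(0)=\vv 0,
\end{align}
has a unique strong solution on $[0,1)$. Define
\begin{align*}
\vv u(t)\triangleq\vv b(t,\vv w(t)),\quad \vv U\triangleq\int_0^1\!\vv u\,dt,\quad\vv V\triangleq\vv W(1)+\vv U.
\end{align*}
Then $\vv V\sim\nu$ and $\E\int_0^1\|\vv u\|^2dt<\infty$. For orthogonal $\mm O$, replacing $\vv W$ by $\mm O\vv W$ replaces $\vv u$ by $\mm O\vv u$. Finally, there is $\beta\ge0$ such that
\begin{align}
\E[\vv U\vv W(1)^T]&=\beta\mm I,\label{eq:beta1}\\
\E\int_0^1(\vv u-\vv U)(\vv u-\vv U)^Tdt&=2\beta\mm I.\label{eq:beta2}
\end{align}
\end{lemma}
\begin{proof}
We have $\vv b(t,\vv x)=(\bm\mu_t(\vv x)-\vv x)/(1-t)$, where $\bm\mu_t(\vv x)$ is the mean of the density proportional to $f(\vv y)\exp(-\|\vv y-\vv x\|^2/(2-2t))$. The Jacobian of $\bm\mu_t$ is the covariance of this density divided by $1-t$. Since $f$ has bounded support, $\vv b$ is Lipschitz in $\vv x$ and has linear growth, uniformly on $[0,t_0]$ for each $t_0<1$. Hence~\eqref{eq:sde} has a unique strong solution. By uniqueness in law, its law is the measure of Fact~2. Therefore $\vv V\sim\nu$ and
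\begin{align}\label{eq:energy}
\E\int_0^1\|\vv u\|^2dt=2\,\KL(\nu\|\gamma_m)=\E\|\vv V\|^2-m,
\end{align}
where the last step uses $\h(\vv V)=\frac m2\log(2\pi e)$.

The invariance of $\nu$ gives $\vv b(t,\mm O\vv x)=\mm O\vv b(t,\vv x)$, and the claim on $\mm O\vv W$ follows from pathwise uniqueness. The left sides of~\eqref{eq:beta1} and~\eqref{eq:beta2} thus commute with every $\mm O$, so they are multiples of $\mm I$. Define $\beta$ by~\eqref{eq:beta1}. By~\eqref{eq:energy}, the trace of the left side of~\eqref{eq:beta2} is
\begin{align*}
\E\|\vv V\|^2-m-\E\|\vv U\|^2=2\,\E[\vv W(1)^T\vv U]=2\beta m.
\end{align*}
This proves~\eqref{eq:beta2} and shows that $\beta\ge0$.
\end{proof}

\subsection{Coupling the Blocks}
Steering distorts the correlations between the blocks. The next theorem compensates for this distortion once, for all linear maps.

\begin{theorem}\label{thm:coupling}
Let $\nu_i$ be admissible laws on $\RR^{m_i}$, $i=1,\dots,L$, and let $\mm\Omega\succeq0$ have diagonal blocks $\mm\Omega_{ii}=\mm I_{m_i}$. There is a random vector $\vv V=(\vv V_1,\dots,\vv V_L)$, with $\vv V_i\sim\nu_i$, such that
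\begin{align}\label{eq:coupling}
\h(\mm A\vv V+\sigma\vv Z)\ge\tfrac12\log\det\big(2\pi e(\mm A\mm\Omega\mm A^T+\sigma^2\mm I)\big)
\end{align}
for every matrix $\mm A$ and every $\sigma>0$.

The vector $\vv V$ is obtained by applying Lemma~\ref{lem:steer} to each block of a Brownian motion with a covariance $\mm S^\star$ such that $\mm S^\star_{ii}=\mm I$. For $i\ne j$, the block $\mm S^\star_{ij}$ depends only on $(\nu_i,\nu_j,\mm\Omega_{ij})$, and it vanishes if $\mm\Omega_{ij}=0$.
\end{theorem}
\begin{proof}
Let $\mathcal E$ be the closed set of positive semidefinite matrices with identity diagonal blocks. Every block of such a matrix has norm at most one.

\emph{1) A second-moment identity.} Given $\mm S\in\mathcal E$, let $\vv W$ be a Brownian motion with covariance $\mm S$. Each block $\vv W_i$ is standard. Lemma~\ref{lem:steer}, applied to $\vv W_i$ and $\nu_i$, gives $\vv u_i$, $\vv U_i$, $\vv V_i$, and a constant $\beta_i$ that depends only on $\nu_i$. Stack the blocks into $\vv u$, $\vv U$, $\vv V$, and define
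\begin{align}
\mm\Gamma(\mm S)&\triangleq\E\int_0^1\vv u\vv u^Tdt,\\
\mm\Delta(\mm S)&\triangleq\E\int_0^1(\vv u-\vv U)(\vv u-\vv U)^Tdt\succeq0.
\end{align}
Then $\mm\Delta(\mm S)=\mm\Gamma(\mm S)-\E[\vv U\vv U^T]$, and $\mm\Delta(\mm S)_{ii}=2\beta_i\mm I$ by~\eqref{eq:beta2}.

The process $\vv W_j-\mm S_{ij}^T\vv W_i$ is independent of $\vv W_i$, and $\vv U_i$ is a function of $\vv W_i$. Hence~\eqref{eq:beta1} gives $\E[\vv U_i\vv W_j(1)^T]=\beta_i\mm S_{ij}$. Expanding $\vv V=\vv W(1)+\vv U$, we get
\begin{align}\label{eq:moment}
\big(\E[\vv V\vv V^T]-\mm\Gamma(\mm S)\big)_{ij}=(1+\beta_i+\beta_j)\mm S_{ij}-\mm\Delta(\mm S)_{ij}.
\end{align}

\emph{2) The predistortion equation.} We seek $\mm S$ for which~\eqref{eq:moment} equals $\mm\Omega_{ij}$ for all $i,j$. This is a fixed point of the map
\begin{align}\label{eq:map}
\Psi(\mm S)_{ij}\triangleq\frac{\mm\Omega_{ij}+\mm\Delta(\mm S)_{ij}}{1+\beta_i+\beta_j}.
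\end{align}
The diagonal blocks of $\Psi(\mm S)$ equal $\mm I$. With $\mm B=\operatorname{diag}(\beta_i\mm I_{m_i})$, we also have
\begin{align*}
\Psi(\mm S)=\int_0^\infty e^{-s}\,e^{-s\mm B}\big(\mm\Omega+\mm\Delta(\mm S)\big)e^{-s\mm B}\,ds\succeq0.
\end{align*}
Thus $\Psi$ maps $\mathcal E$ into itself. Let $\mm S^{(0)}=\mm I$ and $\mm S^{(l+1)}=\Psi(\mm S^{(l)})$.

\emph{3) Convergence of the iteration.} For a unit vector $\vv p\in\RR^{m_i}$, the variable $\vv p^T(\vv u_i(t)-\vv U_i)$ is a square-integrable function of $\vv W_i$. It has mean zero, as is seen by taking $\mm O=-\mm I$ in Lemma~\ref{lem:steer}. Its expansion in iterated It\^o integrals~\cite{Ito} is
\begin{align*}
\sum_{k\ge1}\int\big\langle\phi^{\vv p}_{ik}(t;t_1,\dots,t_k),\,d\vv W_i(t_1)\otimes\dots\otimes d\vv W_i(t_k)\big\rangle,
\end{align*}
where the integrals are over $0<t_1<\dots<t_k<1$ and the kernels do not depend on $\mm S$. Let $a_{ik}$ be the squared $L^2$ norm of $\phi^{\vv p}_{ik}$ in all its variables, including $t$. Rotating $\vv W_i$ preserves its law and the order $k$ of each term, and it rotates $\vv u_i$. Hence $a_{ik}$ does not depend on $\vv p$. By~\eqref{eq:beta2}, $\sum_ka_{ik}=2\beta_i$.

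Fix $i\ne j$. Repeated use of the It\^o isometry gives, for unit vectors $\vv p$ and $\vv q$,
\begin{align}\label{eq:chaos}
\vv p^T\mm\Delta(\mm S)_{ij}\,\vv q=\sum_{k\ge1}\big\langle\phi^{\vv p}_{ik},\,\mm S_{ij}^{\otimes k}\phi^{\vv q}_{jk}\big\rangle_{L^2}.
\end{align}
The $k$th term is bounded by $\sqrt{a_{ik}a_{jk}}$, which is summable. So $\mm\Delta(\mm S)_{ij}=\mm F(\mm S_{ij})$ for a continuous function $\mm F$ on matrices of norm at most one. This function depends only on $\nu_i$ and $\nu_j$, and $\mm F(0)=0$.

Define $c\triangleq1+\beta_i+\beta_j$ and
\begin{align*}
\delta(x)\triangleq\sum_{k\ge1}\sqrt{a_{ik}a_{jk}}\;x^k,\qquad 0\le x\le1.
\end{align*}
Then $\delta$ is nondecreasing and $\delta(1)\le c-1$. Suppose that $\|\mm T\|\le x\le1$, $\|\mm T'\|\le x'$, and $\|\mm T-\mm T'\|\le x-x'$. Changing one tensor factor at a time gives $\|\mm T^{\otimes k}-(\mm T')^{\otimes k}\|\le x^k-(x')^k$. By~\eqref{eq:chaos},
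\begin{align}\label{eq:majorant}
\|\mm F(\mm T)-\mm F(\mm T')\|\le\delta(x)-\delta(x').
\end{align}

The blocks $\mm T_l=\mm S^{(l)}_{ij}$ obey $\mm T_0=0$ and $\mm T_{l+1}=(\mm\Omega_{ij}+\mm F(\mm T_l))/c$. Compare them with the numbers $x_0=0$ and $x_{l+1}=(1+\delta(x_l))/c$, which are nondecreasing and at most one. We have $\|\mm T_1-\mm T_0\|\le1/c=x_1-x_0$. By~\eqref{eq:majorant} and induction,
\begin{align*}
\|\mm T_l\|\le x_l,\qquad\|\mm T_{l+1}-\mm T_l\|\le x_{l+1}-x_l
\end{align*}
for all $l$. Hence $\mm T_l$ converges. The limit depends only on $(\nu_i,\nu_j,\mm\Omega_{ij})$, and it is zero if $\mm\Omega_{ij}=0$.

It follows that $\mm S^{(l)}\to\mm S^\star\in\mathcal E$, and $\Psi(\mm S^\star)=\mm S^\star$ by continuity. From now on we take $\mm S=\mm S^\star$. Then~\eqref{eq:moment} becomes
\begin{align}\label{eq:key}
\E[\vv V\vv V^T]-\mm\Gamma(\mm S^\star)=\mm\Omega.
\end{align}

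\emph{4) The entropy bound.} Let $\mm A$ have $n$ rows. Write $\vv Z=\vv W_0(1)$, where $\vv W_0$ is a standard Brownian motion independent of $\vv W$. Put $\vv Y=\mm A\vv V+\sigma\vv Z$ and $\mm\Sigma=\mm A\mm S^\star\mm A^T+\sigma^2\mm I\succ0$. The process $\mm\Sigma^{-1/2}(\mm A\vv W+\sigma\vv W_0)$ is a standard Brownian motion for the filtration of $(\vv W,\vv W_0)$. Adding the drift $\mm\Sigma^{-1/2}\mm A\vv u$ takes it to $\mm\Sigma^{-1/2}\vv Y$ at time one. By Fact~1,
\begin{align}\label{eq:KLbound}
2\,\KL\big(\vv Y\,\|\,\mathcal N(\vv 0,\mm\Sigma)\big)\le\tr\big(\mm\Sigma^{-1}\mm A\mm\Gamma(\mm S^\star)\mm A^T\big).
\end{align}
With $\mm M=\mm A\mm\Omega\mm A^T+\sigma^2\mm I$, we obtain
\begin{align*}
2\h(\vv Y)&=\log\det(2\pi\mm\Sigma)+\tr\big(\mm\Sigma^{-1}\E[\vv Y\vv Y^T]\big)\\
&\qquad-2\,\KL\big(\vv Y\,\|\,\mathcal N(\vv 0,\mm\Sigma)\big)\\
&\stackrel{(a)}{\ge}\log\det(2\pi\mm\Sigma)+\tr(\mm\Sigma^{-1}\mm M)\\
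&\stackrel{(b)}{\ge}\log\det(2\pi\mm\Sigma)+n+\log\det(\mm\Sigma^{-1}\mm M)\\
&=\log\det(2\pi e\,\mm M).
\end{align*}
Here $(a)$ follows from~\eqref{eq:key} and~\eqref{eq:KLbound}, and $(b)$ applies $x\ge1+\log x$ to the eigenvalues of $\mm\Sigma^{-1}\mm M$.
\end{proof}

\begin{remark}
The matrix identity~\eqref{eq:key} is what makes the coupling universal. It says that the covariance of $\vv V$ in excess of $\mm\Omega$ equals the steering cost in every direction, so the two cancel under any linear map. For $\mm\Omega=\mm I$ the blocks are independent, and~\eqref{eq:coupling} is an inequality of Zamir--Feder type.
\end{remark}

\subsection{The Universal Input}
For an $n\times n$ matrix $\mm M\succeq0$, define
\begin{align}\label{eq:rho}
\rho(\mm M)\triangleq\min_{1\le m\le n}\ r_m^2\sum_{k\ge0}\lambda_{km+1}(\mm M).
\end{align}
This peak power suffices to replace a Gaussian signal of covariance $\mm M$ on one subset, whatever its correlation with the other subsets.

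\begin{theorem}\label{thm:universal}
For every $N\times N$ matrix $\mm Q\succeq0$, there is a random vector $\vv X$ with
\begin{align}
\|\vv X_i\|^2\le\rho(\mm Q_{ii})\le\frac{\pi e}{2}\tr\mm Q_{ii},\quad i=1,\dots,K,
\end{align}
such that
\begin{align}\label{eq:universal}
\I_{\vv X}(\mm H)\ge\G_{\mm Q}(\mm H)\quad\text{for all }\mm H\text{ and all }\sigma>0.
\end{align}
Moreover, the joint law of any collection of the $\vv X_i$ depends only on the corresponding principal submatrix of $\mm Q$. Groups of subsets that are mutually uncorrelated under $\mm Q$ are mutually independent under $\vv X$.
\end{theorem}
\begin{proof}
Let $\vv G\sim\mathcal N(\vv 0,\mm Q)$. For each $i$, choose an integer $m(i)$ attaining $\rho(\mm Q_{ii})$ and orthonormal eigenvectors $\vv e_{il}$ for the eigenvalues $\lambda_{il}=\lambda_l(\mm Q_{ii})$. Make these choices by a rule that depends only on $\mm Q_{ii}$.

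For $\lambda_{il}>0$, put $\xi_{il}=\vv e_{il}^T\vv G_i/\sqrt{\lambda_{il}}$. Append fresh independent standard Gaussian variables until the length of $\bm\xi_i=(\xi_{i1},\xi_{i2},\dots)$ is a positive multiple of $m(i)$. Then $\bm\xi_i$ is standard Gaussian and
\begin{align*}
\vv G_i=\sum_{l:\,\lambda_{il}>0}\sqrt{\lambda_{il}}\,\xi_{il}\,\vv e_{il}\triangleq\mm L_i\bm\xi_i.
\end{align*}
Let $\mm\Omega$ be the covariance of $(\bm\xi_1,\dots,\bm\xi_K)$, and let $\mm L=\operatorname{diag}(\mm L_i)$. Then $\mm L\mm\Omega\mm L^T=\mm Q$.

Cut each $\bm\xi_i$ into consecutive blocks of length $m(i)$, and give each block the uniform law on the ball of radius $r_{m(i)}$. Let $\vv V$ be the vector of Theorem~\ref{thm:coupling}, with entries $V_{il}$, and set $\vv X=\mm L\vv V$. The largest eigenvalue in each block is the first one, so
\begin{align*}
\|\vv X_i\|^2=\sum_l\lambda_{il}V_{il}^2\le r_{m(i)}^2\sum_{k\ge0}\lambda_{i,km(i)+1}=\rho(\mm Q_{ii}).
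\end{align*}
The choice $m=1$ in~\eqref{eq:rho} gives $\rho(\mm Q_{ii})\le\frac{\pi e}2\tr\mm Q_{ii}$. Taking $\mm A=\mm H\mm L$ in~\eqref{eq:coupling} and subtracting $\h(\sigma\vv Z)$ gives~\eqref{eq:universal}.

Finally, $\E[\bm\xi_i\bm\xi_j^T]$ is determined by $\mm Q_{ii}$, $\mm Q_{ij}$, and $\mm Q_{jj}$, and for $i\neq j$ it vanishes when $\mm Q_{ij}=0$. By Theorem~\ref{thm:coupling}, the same holds for the cross-covariance of the Brownian motions that drive $\vv X_i$ and $\vv X_j$. These motions are jointly Gaussian, which proves the last two claims.
\end{proof}

\begin{lemma}\label{lem:rho}
Let $\mm M\succeq0$ be $n\times n$ and let $1\le m\le n$. Then
\begin{align}\label{eq:rhobound}
\rho(\mm M)\le\big(\tr\mm M+(m-1)\lambda_1(\mm M)\big)/\kappa_m.
\end{align}
If $m$ divides the multiplicity of every eigenvalue of $\mm M$, then $\rho(\mm M)\le\tr\mm M/\kappa_m$.
\end{lemma}
\begin{proof}
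For $k\ge1$, we have $m\lambda_{km+1}\le\sum_{l=(k-1)m+2}^{km+1}\lambda_l$. Summing over $k$ gives $m\sum_{k\ge0}\lambda_{km+1}\le\tr\mm M+(m-1)\lambda_1$. Under the multiplicity assumption, the left side equals $\tr\mm M$. Both claims follow from $r_m^2=m/\kappa_m$.
\end{proof}

\begin{remark}
Let $d=\tr\mm Q_{ii}/\lambda_1(\mm Q_{ii})\ge2$ be the effective rank of a subset. Taking $m=\lceil\sqrt{d\log d}\,\rceil$ in~\eqref{eq:rhobound} gives
\begin{align*}
\rho(\mm Q_{ii})\le\Big(1+O\big(\sqrt{\log d/d}\,\big)\Big)\tr\mm Q_{ii}.
\end{align*}
An amplifier that carries many streams of comparable power therefore needs almost no headroom.
\end{remark}

\subsection{Capacity Bounds}
We say that the fading is \emph{isotropic on the subsets} if $\mm H\operatorname{diag}(\mm O_1,\dots,\mm O_K)$ has the same law as $\mm H$ for all orthogonal $N_i\times N_i$ matrices $\mm O_i$. For complex channels, we require this only for unitary $\mm O_i$.

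\begin{theorem}\label{thm:capacity}
For the region~\eqref{eq:region}, each functional in~\eqref{eq:Phi}, every set $\sH$ and fading law, and every $\sigma>0$,
\begin{align}\label{eq:sandwich}
\CG(\kappa)\le\C\le\CG(1),
\end{align}
where
\begin{enumerate}
\item[(i)] $\kappa=2/(\pi e)$ for real channels;
\item[(ii)] $\kappa=1/e$ for complex channels;
\item[(iii)] $\kappa=\min_i\kappa_{N_i}$ for the ergodic capacity, if the fading is isotropic on the subsets.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\vv X\in\sX$, then $\mm Q=\E[\vv X\vv X^T]$ satisfies $\tr\mm Q_{ii}\le R_i^2$. The Gaussian law maximizes entropy for given second moments, so $\I_{\vv X}\le\G_{\mm Q}$. This proves the upper bound.

For the lower bound, let $\tr\mm Q_{ii}\le\kappa R_i^2$ for all $i$. It suffices to find $\tilde{\mm Q}\succeq0$ with $\Phi(\G_{\tilde{\mm Q}})\ge\Phi(\G_{\mm Q})$ and $\rho(\tilde{\mm Q}_{ii})\le R_i^2$. Indeed, Theorem~\ref{thm:universal} then gives $\vv X\in\sX$ with $\I_{\vv X}\ge\G_{\tilde{\mm Q}}$ at every $\mm H$, and $\Phi$ is nondecreasing.

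In case (i), take $\tilde{\mm Q}=\mm Q$. In case (ii), take
\begin{align}\label{eq:proper}
\tilde{\mm Q}=\tfrac12\big(\mm Q+\mm J\mm Q\mm J^T\big).
\end{align}
Since $\mm H\mm J=\mm J\mm H$, we have $\G_{\mm J\mm Q\mm J^T}(\mm H)=\G_{\mm Q}(\mm H)$. By concavity of $\log\det$, $\G_{\tilde{\mm Q}}(\mm H)\ge\G_{\mm Q}(\mm H)$ for every complex $\mm H$. The block $\tilde{\mm Q}_{ii}$ has the same trace as $\mm Q_{ii}$. It commutes with $\mm J$, so its eigenvalues have even multiplicities, and Lemma~\ref{lem:rho} applies with $m=2$.

In case (iii), let $\tilde{\mm Q}$ be the average of $\mm O\mm Q\mm O^T$, where $\mm O=\operatorname{diag}(\mm O_i)$ has independent Haar-distributed orthogonal (or unitary) blocks. Concavity and isotropy give $\E[\G_{\tilde{\mm Q}}(\mm H)]\ge\E[\G_{\mm Q}(\mm H)]$. Now $\tilde{\mm Q}_{ii}=(\tr\mm Q_{ii}/N_i)\,\mm I$, and Lemma~\ref{lem:rho} applies with $m=N_i$.
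\end{proof}

\begin{lemma}\label{lem:sharp}
For every partition and all radii, none of the three constants in Theorem~\ref{thm:capacity} can be increased.
\end{lemma}
\begin{proof}
Let $\mm H$ select $m$ coordinates of subset $i$. The channel is then the identity channel with input in an $m$-dimensional ball of radius $R_i$. As $\sigma\to0$, its capacity approaches the logarithm of the volume of the ball minus the noise entropy~\cite{McKellips,Thangaraj}. Therefore
\begin{align*}
\C&=\frac m2\log\frac{\kappa_mR_i^2}{m\sigma^2}+o(1),\\
\CG(t)&=\frac m2\log\Big(1+\frac{tR_i^2}{m\sigma^2}\Big).
\end{align*}
For $t>\kappa_m$ and small $\sigma$, we get $\CG(t)>\C$. Take $m=1$ for (i), and one complex antenna for (ii). For (iii), take $m=N_i$ for a minimizing $i$, and multiply $\mm H$ on the left by a Haar-distributed orthogonal (or unitary) matrix. This makes the fading isotropic on the subsets and changes neither capacity.
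\end{proof}

\begin{remark}
For a fixed square $\mm H$, Theorem~\ref{thm:universal} contains the EPI lower bound used in~\cite{Dytso,Favano}. The matrix $\mm Q=\operatorname{diag}(R_i^2r_{N_i}^{-2}\,\mm I_{N_i})$ has $\rho(\mm Q_{ii})\le R_i^2$ and $\det(2\pi e\mm Q)=\operatorname{Vol}(\sX)^2$. Minkowski's determinant inequality then gives
\begin{align*}
\C\ge\G_{\mm Q}(\mm H)\ge\frac N2\log\Big(1+\frac{\operatorname{Vol}(\mm H\sX)^{2/N}}{2\pi e\sigma^2}\Big).
\end{align*}
The last expression tends to zero as $\mm H$ approaches a singular matrix, whereas~\eqref{eq:sandwich} holds uniformly in $\mm H$.
\end{remark}

\begin{remark}
Suppose that the subsets belong to different users of a fading multiple-access channel, so that $\mm Q$ is block diagonal across users. The users' inputs in Theorem~\ref{thm:universal} are then independent. For a set $\mathcal U$ of users, apply~\eqref{eq:universal} with the columns of the other users set to zero. This shows that $\I(\vv X_{\mathcal U};\vv Y\,|\,\vv X_{\mathcal U^c})$ is at least its Gaussian value, for every $\mathcal U$ and every $\mm H$. The peak-limited inputs thus support the whole rate region of the Gaussian inputs.
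\end{remark}

\begin{remark}
The same subset at different times can be treated as different subsets. Given a stationary centered Gaussian input process in discrete time, the laws that Theorem~\ref{thm:universal} assigns to finite time windows are consistent and shift invariant. They define a stationary process with the same peak bounds. On every window, this process satisfies~\eqref{eq:universal} for all matrices, including those of channels with intersymbol interference.
\end{remark}

\section{Per-Antenna Constraint}\label{S:PA}
With one amplifier per antenna, the construction is especially simple. Take real antennas, so that $N_i=1$, and suppose $Q_{ii}>0$. All blocks in Theorem~\ref{thm:coupling} have the same law. Hence, for $i\ne j$,
\begin{align}
S^\star_{ij}=\psi\big(Q_{ij}/\sqrt{Q_{ii}Q_{jj}}\big)
\end{align}
for a single function $\psi$ on $[-1,1]$, given by the iteration~\eqref{eq:map}. The transmitter applies $\psi$ to each correlation coefficient, draws Brownian motions with the resulting correlations, runs~\eqref{eq:sde} separately on each antenna, and scales the endpoints by $\sqrt{Q_{ii}}$. Each antenna then sends a signal that is uniform on an interval. For complex antennas, the same recipe with $2\times2$ blocks gives signals that are uniform on disks.

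\begin{remark}
For a known channel with one receiving antenna, it is enough to align the transmitted signals. Serving all such channels with one input is much harder, because it implies Grothendieck's inequality~\cite{Grothendieck}. To see this, let $\mm Q$ be the Gram matrix of unit vectors $\vv p_1,\dots,\vv p_N$, so that $|X_i|\le r_1$. Every real random variable satisfies $\h(Y)\le\log(2e\,\E|Y|)$. Apply~\eqref{eq:universal} to the row $(a_1,\dots,a_N)$, let $\sigma\to0$, and use $\sqrt{2\pi e}=2r_1$. This gives
\begin{align*}
\Big\|\sum_ia_i\vv p_i\Big\|\le e\;\E\Big|\sum_ia_iX_i/r_1\Big|.
\end{align*}
Since $\vv X$ does not depend on the row, we may sum over the rows of a real matrix $(a_{ji})$. For all unit vectors $\vv q_j$, we obtain
\begin{align*}
\sum_{i,j}a_{ji}\,\vv p_i^T\vv q_j\le e\max_{|x_i|,|y_j|\le1}\ \sum_{i,j}a_{ji}x_iy_j.
\end{align*}
The constant $e$ is larger than Krivine's~\cite{Krivine}. In the entropic statement~\eqref{eq:universal}, however, the constant is exact by Lemma~\ref{lem:sharp}.
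\end{remark}

\subsection{General Amplitude Regions}
Per-antenna inputs can also serve constraints that are not Cartesian products. Consider $n$ complex antennas $\vv x_j\in\RR^2$. Let $\sP\subset[0,\infty)^n$ be a compact set of allowed power vectors, with nonempty interior and closed under decreasing any coordinate. Define
\begin{align}
\sX_{\sP}&\triangleq\{\vv x:\ (\|\vv x_1\|^2,\dots,\|\vv x_n\|^2)\in\sP\},\\
\theta(\sP)&\triangleq\max\{t\ge0:\ t\conv(\sP)\subseteq\sP\}.
\end{align}
Call $t\ge0$ a \emph{universal factor} if, for every random vector $\vv X'\in\sX_{\sP}$ with $\mm Q=\E[\vv X'(\vv X')^T]$, there is one random vector $\vv X\in\sX_{\sP}$ with $\I_{\vv X}(\mm H)\ge\G_{t\mm Q}(\mm H)$ for all complex $\mm H$ and all $\sigma>0$. Let $\kappa^\star(\sP)$ be the supremum of the universal factors.

\begin{theorem}\label{thm:regions}
The number $\theta(\sP)/e$ is a universal factor. If $\sX_{\sP}$ is convex, then
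\begin{align}
\frac1e\,\theta(\sP)\le\kappa^\star(\sP)\le\frac e2\,\theta(\sP).
\end{align}
\end{theorem}
\begin{proof}
Given $\vv X'$, the vector of powers $p_j=\tr\mm Q_{jj}$ lies in $\conv(\sP)$. Apply Theorem~\ref{thm:universal} to $(\theta/e)\tilde{\mm Q}$, with $\tilde{\mm Q}$ as in~\eqref{eq:proper} and one subset per antenna. By Lemma~\ref{lem:rho}, $\|\vv X_j\|^2\le\theta p_j$ for all $j$, so $\vv X\in\sX_{\sP}$. Also $\I_{\vv X}\ge\G_{(\theta/e)\tilde{\mm Q}}\ge\G_{(\theta/e)\mm Q}$ on complex matrices. This proves the first claim.

Conversely, let $t$ be a universal factor and let $\vv p\in\conv(\sP)$. Mixing finitely many points of $\sX_{\sP}$ and giving them uniform phases yields $\vv X'$ with $\mm Q_{jj}=(p_j/2)\mm I_2$. Let $\vv X$ be the corresponding universal input. Every $\vv Y\in\RR^2$ satisfies
\begin{align*}
\h(\vv Y)\le\log\big(\pi e^2(\E\|\vv Y\|)^2/2\big),
\end{align*}
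because densities proportional to $e^{-\|\vv y\|/s}$ maximize entropy for a given $\E\|\vv Y\|$. If $\mm H$ selects antenna $j$, universality gives $\h(\vv X_j+\sigma\vv Z)\ge\log(\pi e\,tp_j)$. Letting $\sigma\to0$, we find
\begin{align*}
(\E\|\vv X_j\|)^2\ge2tp_j/e,\qquad j=1,\dots,n.
\end{align*}
The vector with amplitudes $\|\vv X_j\|$ and zero phases lies in $\sX_{\sP}$. By convexity, so does its mean. Hence $(2t/e)\vv p\in\sP$. Since $\vv p$ was arbitrary, $2t/e\le\theta(\sP)$.
\end{proof}

\begin{remark}
A family of convex regions $\sX_{\sP}$ therefore has a bounded universal loss exactly when it is convex in the \emph{powers} up to a bounded factor. Peak limits on overlapping subsets, such as per-antenna limits together with a total limit, have $\theta=1$ and retain the factor $1/e$. The constraint $\sum_j\|\vv x_j\|\le R$ has $\theta=1/n$, so its loss grows linearly with $n$.
\end{remark}

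\subsection{Numerical Results}
Under arbitrary fading, the worst-case SNR loss $10\log_{10}(1/\kappa)$ is about $6.30$~dB for real channels and $4.34$~dB for complex channels. Table~\ref{tab:loss} evaluates case (iii) of Theorem~\ref{thm:capacity} when every amplifier feeds $n$ complex antennas, so that $\kappa=\kappa_{2n}=n/(e\,(n!)^{1/n})$.

\begin{table}[h]
\centering
\caption{Worst-case ergodic SNR loss for fading that is isotropic on subsets of $n$ complex antennas}
\label{tab:loss}
\begin{tabular}{c|cccccc}
$n$ & 1 & 2 & 4 & 8 & 16 & 64\\\hline
Loss (dB) & 4.34 & 2.84 & 1.77 & 1.07 & 0.63 & 0.20
\end{tabular}
\end{table}

Theorem~\ref{thm:coupling} also covers complex antennas that each have a peak limit $R^2$ and an average limit $P\le R^2$. The law of largest entropy $\h_{\max}$ under both limits is uniform on a disk or is a truncated Gaussian. It is admissible after scaling. Using it in the proof of Theorem~\ref{thm:universal}, with $m=2$ and the covariance~\eqref{eq:proper}, replaces any Gaussian input of per-antenna power at most $e^{\h_{\max}}/(\pi e)$ by an input that meets both limits. For $R^2=4P$, we have $e^{\h_{\max}}/(\pi e)\approx0.978P$. Thus a peak-to-average power ratio of four costs less than $0.1$~dB on all complex channels simultaneously.

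\section{Conclusion}\label{S:concl}
Under norm constraints on disjoint antenna subsets, every Gaussian input has an explicit peak-limited substitute that is at least as good on all channel matrices at once. A power headroom of $\pi e/2$ suffices for real channels and $e$ suffices for complex channels, and neither can be reduced. With the channel known at the receiver, this determines the ergodic, outage, and compound capacities to within a fixed SNR shift for every fading law. For convex constraints on the amplitudes of complex antennas, a bounded headroom suffices exactly when the constraint is convex in the powers up to a bounded factor. The constants are worst-case values, and the exact loss for a given fading law at a given SNR is not determined here.

\end{document}
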